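# Floating-Point Singular Value Decomposition of Dual Complex Matrices and its Optimal Size-Independent Error Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compact dual singular value decomposition (CDSVD) of Wei, Ding, and Wei is given by explicit formulas. We study how accurately any algorithm can deliver it when the factors are stored with unit roundoff $u$. Let both parts of the $m\times n$ input have norm at most one, and let $\alpha$ and $\beta$ bound the standard and infinitesimal parts of the residuals. Constants depend only on $m$ and $n$.

First, for $n\ge2$, $m\ge400n^6$, and $u\le\alpha\le g\le c$, we construct inputs with singular value gaps at least $g$ for which all floating-point factors have $\beta\ge c\,u^2(\alpha g)^{-1}(u/\alpha)^{2/(n-1)}$. Thus no CDSVD algorithm is backward stable at these sizes: $\alpha=O(u)$ forces $\beta$ to stay bounded away from zero in the worst case. Next, for every size and $Cu\le\alpha\le1/C$, we show that each input with gap $g\ge0$ has complex floating-point factors with $\beta=O\big(\alpha+u^2/(\alpha(\alpha+g))\big)$. Consequently, residuals $O(u^{2/3})$ are always attainable, and no larger exponent holds for all sizes. Finally, we obtain the same exponent for a backward error that controls the dual Moore–Penrose generalized inverse. The upper bounds are existence results, not fast algorithms.

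**Key words.** dual matrices, compact dual SVD, backward stability, floating-point numbers, lower bounds, geometry of numbers

**MSC codes.** 15A23, 15B33, 65G50, 11J83

## 1. Introduction

The singular value decomposition (SVD) of a complex matrix can be computed with a residual of the order of the unit roundoff $u$ [6]. This remains true when singular values cluster and the singular vectors become ill-conditioned. A dual matrix $A_{\rm s}+A_{\rm i}\epsilon$, with $\epsilon^2=0$, stores a matrix together with a derivative, and one would like the same guarantee for its SVD.

Several decompositions of this kind are available. Gutin [7] treated square dual real matrices, and Qi et al. [11] treated dual complex matrices. Wei, Ding, and Wei [14] introduced the compact dual SVD (CDSVD), derived its factors in closed form, and used them to identify traveling waves in brain imaging data. Wang, Zhou, and Li [12] later measured both parts of the CDSVD residual on random matrices and found them close to machine precision. The formulas divide by differences of singular values, as do those for the derivative of the SVD [10]. The resulting difficulties are familiar in automatic differentiation, where modified formulas have been proposed [13]. To our knowledge, it has not been determined what accuracy the best possible algorithm could reach.

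A natural benchmark comes from Davies [5], who proposed perturbing a matrix before diagonalizing it. His conjectured accuracy $O(u^{1/2})$ was established by Banks et al. [2]. The same idea applies here. If the singular values have gaps at least $g$, rounding the factors in [14] leaves an infinitesimal residual $O(u/g)$, and separating the singular values beforehand gives $O(u^{1/2})$. Such estimates say nothing about other floating-point factors, whose errors might cancel.

We therefore ask which residuals can be attained by floating-point factors at all. Let $\alpha$ and $\beta$ bound the standard and infinitesimal parts of the residuals. For normalized complex $m\times n$ inputs with gap at least $g$, the best worst-case $\beta$ is

$$
\frac{u^2}{\alpha\max\{\alpha,g\}},\tag{1.1}
$$

up to constants depending on $m,n$ and a factor $(\alpha/u)^{2/(n-1)}$. Here $\alpha\ge Cu$, both $\alpha$ and $g$ are small, and (1.1) is assumed to be at least $\alpha$. The upper bound holds for all $m\ge n$. The lower bound is proved for $n\ge2$ and $m\ge400n^6$.

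Two cases are of particular interest. For $\alpha$ of order $u$, the rate $u/g$ of the rounded formulas in [14] cannot be improved at these sizes, and all accuracy in the infinitesimal part can be lost. For $\alpha=\beta$, the best exponent of $u$ valid for all sizes is exactly $2/3$. The lower bound allows unlimited computation in exact arithmetic and only requires the left factor to be stored in floating point. The upper bound relies on the free parameter $\Omega$ of the CDSVD, which the algorithm in [14] sets to zero.

The proofs borrow tools from Diophantine approximation. The lower bound uses the pigeonhole argument behind Siegel's lemma. The upper bound chooses floating-point numbers by solving a lattice problem, as Brisebarre and Chevillard [3] did for polynomial coefficients. The lattice is controlled by the nondivergence theorem of Kleinbock and Margulis [9]; see [1, 15] for related arguments on families of matrices.

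Section 2 fixes the model and recalls the results that we use. Section 3 constructs the examples, and Section 4 proves the upper bound. Section 5 treats backward errors and the dual Moore–Penrose generalized inverse. Section 6 lists the cases left open.

## 2. Preliminaries

We write $\mathbb{DC}^{m\times n}$ and $\mathbb{DR}^{m\times n}$ for the dual complex and dual real matrices $X=X_{\rm s}+X_{\rm i}\epsilon$, and assume $m\ge n$. The unit $\epsilon$ commutes with complex numbers, and $\imath$ is the imaginary unit. We put $X^*=X_{\rm s}^*+X_{\rm i}^*\epsilon$ and ${\rm sym}(X)=X+X^*$. Norms are spectral or Euclidean. The notation $X\preceq(\alpha,\beta)$ means $\|X_{\rm s}\|\le\alpha$ and $\|X_{\rm i}\|\le\beta$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $m,n$ and may change from line to line.

We call $A$ *normalized* if $A\preceq(1,1)$. This can be arranged by rescaling $A$ and $\epsilon$. If $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $A_{\rm s}$ and $\sigma_{n+1}=0$, then

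$$
{\rm gap}(A):=\min_{1\le j\le n}(\sigma_j-\sigma_{j+1}).
$$

Let $u=2^{-p}$ and $\mathbb F=\{k2^e: k,e\in\mathbb Z,\ |k|\le2^p\}$, so the exponent range is unrestricted. A dual matrix is *floating-point* if the real and imaginary parts of all entries of both its parts lie in $\mathbb F$. Powers of two may have negative exponents. The following facts are immediate.

**Proposition 2.1.** *Let $S$ be a power of two.*

(i) *Every integer multiple of $uS$ in $[-S,S]$ belongs to $\mathbb F$.*

(ii) *Every $x\in\mathbb F$ with $|x|\ge S$ is an integer multiple of $uS$.*

(iii) *Every real $x$ is within $u|x|$ of $\mathbb F$.*

**Definition 2.2.** A *triple* $(U,\Sigma,V)$ consists of $U\in\mathbb{DC}^{m\times n}$, $V\in\mathbb{DC}^{n\times n}$, and a diagonal $\Sigma\in\mathbb{DR}^{n\times n}$ whose standard part has positive diagonal. It has *residual* $(\alpha,\beta)$ for $A$ if

$$
U\Sigma V^*-A\preceq(\alpha,\beta),\qquad U^*U-I\preceq(\alpha,\beta),\qquad V^*V-I\preceq(\alpha,\beta).
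$$

These products are evaluated exactly. A triple with residual $(0,0)$ is a CDSVD of rank $n$. Our examples have well-conditioned $A_{\rm s}$ of rank $n$, so allowing another number of columns would not affect the lower bound.

**Proposition 2.3** ([14, Section 3]). *Let $A_{\rm s}=U_{\rm s}\Sigma_{\rm s}V_{\rm s}^*$ be a compact SVD with $\sigma_1>\dots>\sigma_n>0$, and let $R=U_{\rm s}^*A_{\rm i}V_{\rm s}$. For every diagonal, purely imaginary $\Omega$, a CDSVD of $A$ is given by*

$$
U_{\rm i}=U_{\rm s}(P^0+\Omega)+(I-U_{\rm s}U_{\rm s}^*)A_{\rm i}V_{\rm s}\Sigma_{\rm s}^{-1},\qquad
V_{\rm i}=V_{\rm s}(Q^0+\Omega),\qquad
\Sigma_{\rm i}={\rm diag}({\rm Re}\,R_{jj}),
$$

*where $P^0_{jj}=\imath\,{\rm Im}R_{jj}/\sigma_j$, $Q^0_{jj}=0$, and, for $j\ne k$,*

$$
P^0_{jk}=\frac{\sigma_kR_{jk}+\sigma_j\bar R_{kj}}{\sigma_k^2-\sigma_j^2},\qquad
Q^0_{jk}=\frac{\sigma_jR_{jk}+\sigma_k\bar R_{kj}}{\sigma_k^2-\sigma_j^2}.
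$$

In particular, $\|A_{\rm i}\|\le1$ implies

$$
\|\Sigma_{\rm i}\|\le1,\qquad \|U_{\rm i}-U_{\rm s}\Omega\|,\ \|V_{\rm i}-V_{\rm s}\Omega\|\le\frac{n+1}{{\rm gap}(A)}.\tag{2.1}
$$

For normalized $A$, taking $\Omega=0$ and rounding gives residual $(O(u),O(u/{\rm gap}(A)))$.

We also need the polynomial case of quantitative nondivergence.

**Proposition 2.4** ([9, Proposition 3.2 and Theorem 5.2]). *For positive integers $k,D$ and $\rho>0$, there is $c=c(k,D,\rho)>0$ with the following property. Let $h:\mathbb R\to{\rm GL}_k(\mathbb R)$ have polynomial entries of degree at most $D$. Suppose that*

$$
\max_{0\le\theta\le1}\|h(\theta)z_1\wedge\dots\wedge h(\theta)z_j\|\ge\rho
$$

*for all $1\le j\le k$ and all linearly independent $z_1,\dots,z_j\in\mathbb Z^k$. Then, for a set of $\theta\in[0,1]$ of measure at least $1/2$, every nonzero $z\in\mathbb Z^k$ satisfies $\|h(\theta)z\|\ge c$.*

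## 3. Lower Bound for the Compact Dual SVD

The theorem below concerns the output format alone, so it applies to every algorithm.

**Theorem 3.1.** *Let $n\ge2$ and $m\ge400n^6$. There is $c>0$ such that, whenever $u\le\alpha\le g\le c$, some normalized floating-point $A\in\mathbb{DC}^{m\times n}$ with ${\rm gap}(A)\ge g$ has the following property. If $(U,\Sigma,V)$ has residual $(\alpha,\beta)$ for $A$ and $U$ is floating-point, then*

$$
\beta\ \ge\ c\,\frac{u^2}{\alpha g}\Big(\frac u\alpha\Big)^{2/(n-1)}.\tag{3.1}
$$

*The same statement holds when both the input and the factors are restricted to be real.*

Close singular values force $U_{\rm i}$ to be large, so its entries lie on a coarse grid. An algorithm may try to compensate by adjusting the last bits of $U_{\rm s}$. Our example contains more distinct rows than these adjustments can reproduce.

### 3.1. Construction of the Example

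Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Identify rows in $\mathbb K^{1\times n}$ with $\mathbb R^d$, where $d=n$ or $2n$, and let $v_1,\dots,v_d$ be the standard basis of $\mathbb R^d$.

Start with the rows $(1,t,\dots,t^{d-1})$ for $t=1,\dots,2d^2$. Take all cyclic shifts of their $n$ entries in $\mathbb K$. Multiply each resulting row entrywise by each row of an $n'\times n$ submatrix of the Sylvester–Hadamard matrix of order $n'$, where $n\le n'<2n$. These rows form a matrix $Z$ with integer real and imaginary parts and at most $16n^4$ rows. The signs make its columns orthogonal and the shifts equalize their norms. Hence $Z^*Z$ is a positive multiple of $I$.

The original $2d^2$ rows occur in $Z$, and a nonzero real linear functional vanishes on at most $d-1$ of them. Thus $2d$ hyperplanes through the origin cannot contain all rows of $Z$. By compactness:

> **(Z)** For any collection of at most $2d$ real linear functionals of norm one, there is a row of $Z$ at which all of them have modulus at least $c$.

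Let $\gamma,\mu\le1$ and $b\ge2$ be powers of two. Let $B$ be the $n\times n$ all-one matrix and $\mathbf1$ an all-one column. Put

$$
D=I+\gamma\,{\rm diag}(n,\dots,1),\qquad
\mathcal W=\{0\}\cup\{\mu b^{-l}v_t:1\le l\le12n,\ 1\le t\le d\},
$$

and define

$$
A=s\begin{bmatrix}ZD+ZB\,\epsilon\\ (ZD+\mathbf 1w\,\epsilon)_{w\in\mathcal W}\\ 0\end{bmatrix}.\tag{3.2}
$$

The middle blocks are stacked vertically. There are at most $(24n^2+2)\cdot16n^4\le400n^6$ nonzero rows, and zero rows bring the total to $m$. The power of two $s$ depends only on $n$ and is small enough to normalize $A$. For positive $\lambda,\lambda'$ depending only on $n$ and $\mathbb K$,

$$
A_{\rm s}^*A_{\rm s}=\lambda D^2,\qquad {\rm sym}(A_{\rm s}^*A_{\rm i})=\lambda'B+O(\gamma+\mu),\qquad {\rm gap}(A)=\sqrt\lambda\,\gamma.\tag{3.3}
$$

### 3.2. Proof of the Lower Bound

We use two lemmata. Both assume that $\gamma$ and $\mu$ are below a sufficiently small constant and that

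$$
u\le\alpha=\mu\gamma,\qquad \beta\le\mu.\tag{3.4}
$$

None of their constants depends on $b$.

**Lemma 3.2.** *Let a triple $(U,\Sigma,V)$ over $\mathbb K$ have residual $(\alpha,\beta)$ for (3.2), and put $M=\Sigma V^*$. Then*

$$
M^{-1}=W(I+T\epsilon),\qquad \|W\|+\|W^{-1}\|=O(1),
$$

*and at least $n-1$ of the column norms $\tau_k=\|Te_k\|$ satisfy $\tau_k\ge c/\gamma$.*

*Proof.* The singular values of $U_{\rm s}$ and $V_{\rm s}$ are $1+O(\alpha)$, and $U_{\rm s}M_{\rm s}=A_{\rm s}+O(\alpha)$. Hence $M_{\rm s}$, $\Sigma_{\rm s}$, and their inverses are $O(1)$. Set $W=M_{\rm s}^{-1}$ and $T=-M_{\rm i}W$. Define

$$
G=(UM)^*(UM),\qquad N=MGM^{-1}=\Sigma(V^*V)\Sigma(U^*U).
$$

The residual bounds and (3.3) give

$$
\begin{aligned}
G_{\rm s}&=\lambda D^2+O(\alpha),& G_{\rm i}&=\lambda'B+O(\gamma+\mu),\\
N_{\rm s}&=\Sigma_{\rm s}^2+O(\alpha),& N_{\rm i}&=2\Sigma_{\rm s}\Sigma_{\rm i}+O(\alpha\|\Sigma_{\rm i}\|+\beta).
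\end{aligned}\tag{3.5}
$$

We use the following observation twice. Suppose that $X^{\pm1}=O(1)$ and $\Sigma_{\rm s}^2X-X\Lambda=O(\alpha)$, where $\Lambda$ is real diagonal with entries separated by at least $c\gamma$. Each diagonal entry of $\Sigma_{\rm s}^2$ is closer than $c\gamma/2$ to at most one of them. So all but at most one entry in each row of $X$ is $O(\alpha/\gamma)=O(\mu)$. Deleting these entries leaves a matrix $X_0$ that still has a bounded inverse. Therefore $X_0$ is monomial, that is, a permutation matrix times a diagonal matrix, and

$$
X^{\pm1}=X_0^{\pm1}+O(\mu).\tag{3.6}
$$

First we bound $\Sigma_{\rm i}$. Write $G_{\rm s}=Y\Lambda Y^*$ with $Y$ unitary and $\Lambda$ diagonal. By Weyl's inequality, the entries of $\Lambda$ are separated by at least $c\gamma$. The matrix $X=M_{\rm s}Y$ satisfies $N_{\rm s}X=X\Lambda$, so (3.6) applies. Since $N_{\rm i}=M_{\rm s}G_{\rm i}W+N_{\rm s}T-TN_{\rm s}$,

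$$
X^{-1}N_{\rm i}X=Y^*G_{\rm i}Y+\Lambda(X^{-1}TX)-(X^{-1}TX)\Lambda.
$$

The diagonal of this matrix is $O(1)$. By (3.5) and (3.6), the same matrix equals

$$
2X_0^{-1}\Sigma_{\rm s}\Sigma_{\rm i}X_0+O(\mu\|\Sigma_{\rm i}\|+\beta).
$$

The first term is diagonal and has norm at least $c\|\Sigma_{\rm i}\|$. As $\mu$ is small, $\|\Sigma_{\rm i}\|=O(1)$.

Now consider

$$
H=(U^*U)(N-\lambda I)=(M^{-1})^*(G^2-\lambda G)M^{-1}.
$$

The first expression shows that the off-diagonal entries of $H_{\rm i}$ are $O(\alpha+\beta)=O(\mu)$. Since $G_{\rm s}=\lambda I+O(\gamma)$, the second gives $H_{\rm s}=O(\gamma)$ and

$$
H_{\rm i}=\lambda\lambda'W^*BW+T^*H_{\rm s}+H_{\rm s}T+O(\gamma+\mu).
$$

Because $N_{\rm s}M_{\rm s}=M_{\rm s}G_{\rm s}$, the observation also applies to $X=M_{\rm s}$ and $\Lambda=\lambda D^2$. Thus $W$ is within $O(\mu)$ of a monomial matrix with bounded inverse, and every entry of $W^*BW$ has modulus at least $c$. Comparing $(j,k)$ entries yields $\gamma(\tau_j+\tau_k)\ge c$ for all $j\ne k$. Hence at most one $\tau_k$ is smaller than $c/(2\gamma)$. ∎

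**Lemma 3.3.** *Let $M$ be as in Lemma 3.2, and let $\widehat U$ be a floating-point dual matrix over $\mathbb K$ with $\widehat UM-A\preceq(\alpha,\beta)$. Put $q=\alpha/u$ and $\varrho=2+1/(n-1)$. There is a constant $C_1\ge1$ such that*

$$
b^{12n-\varrho}>(C_1q)^\varrho\quad\Longrightarrow\quad\beta\ge c\,\mu\,b^{-12n-1}.
$$

*Proof.* Multiplying by $M^{-1}$ gives

$$
\widehat U_{\rm s}=A_{\rm s}W+O(\alpha),\qquad \widehat U_{\rm i}=A_{\rm i}W+\widehat U_{\rm s}T+O(\beta).\tag{3.7}
$$

Choose a set $J$ of $n-1$ indices with $\tau_k\ge c/\gamma$. Consider the real coordinates of the functions

$$
z\mapsto szDWe_k\quad(1\le k\le n),\qquad z\mapsto szDWTe_k/\tau_k\quad(k\in J).
$$

They form at most $2d$ real linear functionals, each of norm at least $c$. By (Z), we can fix a row $z$ of $Z$ at which all of them are bounded away from zero.

For $w\in\mathcal W$, let $x_w+y_w\epsilon$ be the row of $\widehat U$ in the position of the row $s(zD+w\epsilon)$ of $A$. For $k\in J$ we have $\|w\|,\beta\le\mu=O(\alpha\tau_k)$. Hence (3.7) gives

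$$
x_w=szDW+O(\alpha),\qquad y_we_k=szDWTe_k+O(\alpha\tau_k)\quad(k\in J).
$$

Since $\alpha$ is small, the real coordinates of $x_w$ have modulus at least $c$, and those of $y_we_k$ have modulus at least $c\tau_k$. By Proposition 2.1(ii), they are integer multiples of numbers $h\ge cu$ and $h_k\ge cu\tau_k$, respectively, that do not depend on $w$. Thus

$$
\xi_w=\Big(\frac{x_w-x_0}{h},\ \Big(\frac{(y_w-y_0)e_k}{h_k}\Big)_{k\in J}\Big)
$$

has integer real coordinates of size $O(q)$. Their number is $d+d'=\varrho d'$, where $d'=d(n-1)/n$.

Let a subscript $J$ select columns. Subtracting two rows in (3.7) gives

$$
swW_J=(y_w-y_0)_J-(x_w-x_0)T_J+O(\beta)=\mathcal L\xi_w+O(\beta),\tag{3.8}
$$

where $\mathcal L$ is a real linear map independent of $w$. By the Cauchy–Binet formula, some $n-1$ rows of $W_J$ form a matrix with inverse $O(1)$. Let $\mathcal W'$ consist of the $12nd'$ nonzero elements of $\mathcal W$ supported on those row indices.

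There are $b^{12nd'}$ sums $\sum_{w\in\mathcal W'}a_w\xi_w$ with integers $0\le a_w<b$. They take at most $(C_1bq)^{\varrho d'}$ values. Under the hypothesis on $b$, two of them coincide. So there are integers $|a_w|<b$, not all zero, with $\sum a_w\xi_w=0$. By (3.8) and the choice of $\mathcal W'$,

$$
\Big\|\sum_{w\in\mathcal W'}a_ww\Big\|=O(b\beta).
$$

Every real coordinate of this sum is an integer multiple of $\mu b^{-12n}$. By uniqueness of finite base-$b$ expansions, at least one is nonzero. The conclusion follows. ∎

We can now prove the theorem.

*Proof of Theorem 3.1.* Increase $\alpha$ by a factor less than two so that it is a power of two. This only changes constants. Choose a power of two $\gamma\in[C_0g,2C_0g)$ and set $\mu=\alpha/\gamma\le2/C_0$. Take $C_0$ large, and then take the upper limit $c$ on $g$ small. This makes $\mu$ and $\gamma$ as small as required, and (3.3) gives ${\rm gap}(A)\ge g$. Let $b$ be the least power of two satisfying the hypothesis of Lemma 3.3.

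The real coordinates of $ZD$ are $\gamma$ times integers of size $O(1/\gamma)\le1/u$. Those of $ZB$ are bounded integers, and those of each $w$ are zero or powers of two. Hence $A$ is floating-point.

If $\beta>\mu$, then (3.1) is immediate. Otherwise, the lemmata with $\widehat U=U$ give $\beta\ge c\mu q^{-\kappa}$, where

$$
\kappa=\frac{\varrho(12n+1)}{12n-\varrho}
=\varrho+\frac{\varrho(\varrho+1)}{12n-\varrho}
\le\varrho+\frac{12}{12n-3}\le2+\frac2{n-1}.
$$

Since $q\ge1$ and $\mu q^{-2}=u^2/(\alpha\gamma)$, this proves (3.1). ∎

**Corollary 3.4.** *Let $n\ge2$ and $m\ge400n^6$.*

(i) *For each $L\ge1$ there is $c_L=c(m,n,L)>0$ such that, for all sufficiently small $u$, some normalized floating-point $A$ has no floating-point triple with residual $(Lu,c_L)$.*

(ii) *There is $c'>0$ such that, for all sufficiently small $u$, some normalized floating-point $A$ has no floating-point triple with residual $(\delta,\delta)$, where $\delta=c'u^{2n/(3n-1)}$.*

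*Proof.* For (i), take $\alpha=g=Lu$ in Theorem 3.1. For (ii), take $\alpha=g=\delta$. Residual $(\delta,\delta)$ would imply $\delta^{3n-1}\ge c^{n-1}u^{2n}$, which is false for small $c'$. ∎

**Remark 3.5.** The example also explains the benchmark $u^{1/2}$. Suppose that a triple keeps residual $(\alpha,\beta)$ when $U_{\rm i}$ is multiplied by $1+u$. Then $2\beta\ge u\|U_{\rm i}M_{\rm s}\|$. If $\beta\le\mu$, Lemma 3.2 and (3.7) give $\beta\ge cu/g$. If $\beta>\mu$, this holds already. Taking $\alpha=\beta=g$ gives $\beta\ge cu^{1/2}$. So an error bound that tolerates arbitrary relative errors $u$ in the output cannot have an exponent above $1/2$.

## 4. Floating-Point Factors with Small Residual

The exponent $1/2$ can be exceeded by choosing all entries of the factors jointly.

**Theorem 4.1.** *For all $m\ge n\ge1$ there is $C>0$ with the following property. Let $A\in\mathbb{DC}^{m\times n}$ be normalized, let $g={\rm gap}(A)\ge0$, and let $Cu\le\alpha\le1/C$. Then $A$ has a complex floating-point triple with residual $(\alpha,\beta)$, where*

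$$
\beta=C\Big(\alpha+\frac{u^2}{\alpha(\alpha+g)}\Big).
$$

The matrix $A$ need not have an exact CDSVD. The factors may be complex even when $A$ is real.

### 4.1. Coordinates Around an Exact Decomposition

Let $r\ge2u$ be a sufficiently small power of two. In a thin SVD of $A_{\rm s}$, replace the singular values by

$$
\tilde\sigma_j=r\lceil\sigma_j/r\rceil+2(n+1-j)r.
$$

Keep $A_{\rm i}$ and call the result $\widetilde A$. Then $\widetilde A-A\preceq(O(r),0)$ and ${\rm gap}(\widetilde A)\ge g+r$. The $\tilde\sigma_j$ are multiples of $2u$ in $(0,2]$, so they lie in $\mathbb F$.

For a constant $C_2\ge2$ to be fixed in Lemma 4.2, choose a power of two $K$ with

$$
C_2\le K(g+r)<2C_2.
$$

Put $\Omega_0=\imath\,{\rm diag}(1,\dots,n)$. Let $\widetilde A=U\Sigma V^*$ be the CDSVD of Proposition 2.3 with $\Omega=K\Omega_0$. By (2.1),

$$
\|U_{\rm i}/K-U_{\rm s}\Omega_0\|,\ \|V_{\rm i}/K-V_{\rm s}\Omega_0\|\le(n+1)/C_2.\tag{4.1}
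$$

In particular, $\|U_{\rm i}\|,\|V_{\rm i}\|\le2nK$. The matrices $P=U_{\rm s}^*U_{\rm i}$ and $Q=V_{\rm s}^*V_{\rm i}$ are skew-Hermitian. Complete $U_{\rm s}$ to a unitary matrix $[U_{\rm s}\ U_\perp]$.

Let $\mathcal X$ be the space of $v=(E,F,E',F')$ with $E,F\in\mathbb C^{m\times n}$ and $E',F'\in\mathbb C^{n\times n}$. Taking real and imaginary parts identifies $\mathcal X$ with $\mathbb R^{2\ell}$, where $\ell=2mn+2n^2$. We use $v$ as coordinates for the pair

$$
X_v=(E+KF\epsilon)(I+P\epsilon),\qquad Y_v=(E'+KF'\epsilon)(I+Q\epsilon).\tag{4.2}
$$

For real $\omega$, multiplication of this pair by $1+\imath K\omega\epsilon$ acts on the coordinates as

$$
\mathcal S_\omega v=(E,\ F+\imath\omega E,\ E',\ F'+\imath\omega E').
$$

Write $e_{jk},f_{jk},e'_{jk},f'_{jk}$ for the entries of $U_{\rm s}^*E$, $U_{\rm s}^*F$, $V_{\rm s}^*E'$, $V_{\rm s}^*F'$. Define a real linear map $\mathcal B$ on $\mathcal X$ by listing its components:

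$$
\begin{gathered}
{\rm sym}\big(U_{\rm s}^*F+K^{-1}(U_{\rm s}^*EP+U_{\rm i}^*E)\big),\qquad
{\rm sym}\big(V_{\rm s}^*F'+K^{-1}(V_{\rm s}^*E'Q+V_{\rm i}^*E')\big),\\
\Big(\frac{\tilde\sigma_kf_{jk}+\tilde\sigma_j\bar f'_{kj}}{\tilde\sigma_j+\tilde\sigma_k}\Big)_{j\ne k},\qquad
({\rm Im}f_{jj},\ {\rm Im}f'_{jj})_j,\qquad U_\perp^*F.
\end{gathered}\tag{4.3}
$$

Their total real dimension is $2n^2+2n(n-1)+2n+2n(m-n)=\ell$, and $\|\mathcal B\|=O(1)$. We will see that $K\mathcal Bv$ controls the infinitesimal residuals caused by the perturbation (4.2).

### 4.2. Proof of the Upper Bound

The first lemma shows that a dual phase moves $\ker\mathcal B$ to a complementary subspace, uniformly in the singular values. The second turns this into a statement about integer points.

**Lemma 4.2.** *If $C_2$ is sufficiently large in terms of $m,n$, there is $\omega\in[0,1]$ such that*

$$
\|v\|\le C\big(\|\mathcal Bv\|+\|\mathcal B(\imath\mathcal S_\omega v)\|\big)\qquad(v\in\mathcal X).\tag{4.4}
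$$

*Proof.* Let $\mathcal B_0$ be obtained from (4.3) by replacing $U_{\rm i},V_{\rm i},P,Q$ with $KU_{\rm s}\Omega_0$, $KV_{\rm s}\Omega_0$, $K\Omega_0$, $K\Omega_0$. By (4.1), $\|\mathcal B-\mathcal B_0\|=O(1/C_2)$. It suffices to prove (4.4) for $\mathcal B_0$ with a constant independent of $C_2$.

In the orthonormal coordinates $e_{jk},f_{jk},e'_{jk},f'_{jk},U_\perp^*E,U_\perp^*F$, the map $\mathcal B_0$ depends only on the numbers

$$
t_{jk}=\tilde\sigma_k/(\tilde\sigma_j+\tilde\sigma_k),\qquad j<k.
$$

Let these range independently over $[0,1]$, and suppose that $\mathcal B_0v=\mathcal B_0(\imath\mathcal S_\omega v)=0$.

The first equation gives $f_{jj}=f'_{jj}=0$ and $U_\perp^*F=0$. If $\omega\ne0$, the second then gives $e_{jj}=e'_{jj}=0$ and $U_\perp^*E=0$.

For the remaining entries, fix $j<k$ and a sign. Put $\nu=k-j$, $t=t_{jk}$, $s=\pm(1-t)$, and

$$
a=e_{jk}\pm e'_{jk},\quad b=\bar e_{kj}\pm\bar e'_{kj},\quad x=f_{jk}\pm f'_{jk},\quad y=\bar f_{kj}\pm\bar f'_{kj}.
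$$

The equation $\mathcal B_0v=0$ implies

$$
x+y+\imath\nu(a+b)=0,\qquad tx+sy=0.
$$

The map $\imath\mathcal S_\omega$ sends $(a,b,x,y)$ to $\imath(a,\,-b,\,x+\imath\omega a,\,-y+\imath\omega b)$. Hence also

$$
x-y+\imath\omega(a+b)+\imath\nu(a-b)=0,\qquad tx-sy+\imath\omega(ta+sb)=0.
$$

The two equations on the left determine $x$ and $y$ from $a$ and $b$. Substituting into the sum and difference of those on the right gives

$$
\begin{bmatrix}2\nu t&\omega(t-s)\\ \omega(t-s)&2\nu s\end{bmatrix}\begin{bmatrix}a\\ b\end{bmatrix}=0.
$$

The determinant is $4\nu^2ts-\omega^2(t-s)^2$. It is a nonzero polynomial in $\omega$ because $t+|s|=1$. Using both signs and all pairs $j<k$, we conclude that $v=0$ except for finitely many $\omega$.

Therefore

$$
\max_{0\le\omega\le1}\ \min_{\|v\|=1}\big(\|\mathcal B_0v\|+\|\mathcal B_0(\imath\mathcal S_\omega v)\|\big)
$$

is a positive continuous function of $(t_{jk})$ on a compact cube. Its minimum is positive and depends only on $m,n$. ∎

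**Lemma 4.3.** *Let $\mathcal B:\mathbb R^{2\ell}\to\mathbb R^\ell$ be linear, and let $\mathcal G:\mathbb R\to{\rm GL}_{2\ell}(\mathbb R)$ have polynomial entries of degree at most two. Suppose that $\|\mathcal B\|,\|\mathcal G(\theta)^{\pm1}\|\le C_*$ for $\theta\in[0,1]$, and that*

$$
\|z\|\le C_*\big(\|\mathcal B\mathcal G(0)z\|+\|\mathcal B\mathcal G(1)z\|\big)\qquad(z\in\mathbb R^{2\ell}).
$$

*Then for every $q\ge1$ there is $\theta\in[0,1]$ with the following property. For each $z_0\in\mathbb R^{2\ell}$, some $z\in\mathbb Z^{2\ell}$ satisfies*

$$
\|z-z_0\|\le Cq,\qquad \|\mathcal B\mathcal G(\theta)(z-z_0)\|\le C/q,
$$

*where $C$ depends only on $\ell$ and $C_*$.*

*Proof.* Constants in this proof depend on $\ell$ and $C_*$. Put

$$
H=\begin{bmatrix}\mathcal B\mathcal G(0)\\ \mathcal B\mathcal G(1)\end{bmatrix},\qquad
D_q={\rm diag}(qI_\ell,q^{-1}I_\ell),\qquad
h(\theta)=D_qH\mathcal G(0)^{-1}\mathcal G(\theta).
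$$

We have $H^{\pm1}=O(1)$, and the first $\ell$ rows of $h(\theta)$ equal $q\mathcal B\mathcal G(\theta)$. Thus, for $\theta\in[0,1]$,

$$
\|h(\theta)z\|\ge\max\big\{q\|\mathcal B\mathcal G(\theta)z\|,\ c\|z\|/q\big\},\qquad |\det h(\theta)|=O(1).\tag{4.5}
$$

It follows that $\|D_q^{-1}Hz\|\le C\|h(1)z\|$ for all $z$, that is, $\|D_q^{-1}Hh(1)^{-1}\|\le C$. Also, $D_qH=h(0)$.

Let $w$ be a nonzero exterior product of integer vectors, so that $\|w\|\ge1$. Let matrices act on $w$ through their exterior powers. As $D_q$ is symmetric, the Cauchy–Schwarz inequality gives

$$
c\le\|Hw\|^2=\langle D_qHw,\ D_q^{-1}Hw\rangle\le C\,\|h(0)w\|\,\|h(1)w\|.
$$

So Proposition 2.4 applies with $\rho$ independent of $q$. For some $\theta$, the shortest nonzero vector of $h(\theta)\mathbb Z^{2\ell}$ has length at least $c$.

By Minkowski's second theorem [4], the product of the successive minima of this lattice is at most a constant times $|\det h(\theta)|$. Hence all successive minima are $O(1)$, and every point of $\mathbb R^{2\ell}$ is within $O(1)$ of the lattice. Choose $z\in\mathbb Z^{2\ell}$ with $\|h(\theta)(z-z_0)\|=O(1)$ and apply (4.5). ∎

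*Proof of Theorem 4.1.* Fix $C_2$ and $\omega$ as in Lemma 4.2. We first choose the floating-point factors and then estimate their residuals.

For $z=(Z_1,Z_2,Z_3,Z_4)\in\mathcal X$, let

$$
\Pi z=(Z_1+KZ_2\epsilon,\ Z_3+KZ_4\epsilon).
$$

In the coordinates (4.2), this pair is $\mathcal Tz=(Z_1,\,Z_2-Z_1P/K,\,Z_3,\,Z_4-Z_3Q/K)$, and $\mathcal T^{\pm1}=O(1)$. Define

$$
\zeta(\theta)=1-\theta+\imath\theta,\qquad \mathcal G(\theta)=\zeta(\theta)\,\mathcal S_{\theta\omega}\mathcal T.
$$

We have $|\zeta(\theta)|\ge1/\sqrt2$ for all real $\theta$, $\mathcal G(0)=\mathcal T$, and $\mathcal G(1)=\imath\mathcal S_\omega\mathcal T$. By (4.4), Lemma 4.3 applies. Use it with $q=r/u$, and for the resulting $\theta$ put

$$
\phi=\frac{\zeta(\theta)}{|\zeta(\theta)|}\,(1+\imath K\theta\omega\,\epsilon).
$$

This dual scalar satisfies $\bar\phi\phi=1$.

Let $S$ be the least power of two with $S\ge4n+2$. Define $z_0$ by $Su\,\Pi z_0=(\bar\phi U,\bar\phi V)$. Take the integer vector $z$ from Lemma 4.3 and set

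$$
(\widehat U,\widehat V)=Su\,\Pi z.
$$

The coordinates of $Suz_0$ have modulus at most $2n+1\le S/2$, and $\|Su(z-z_0)\|=O(r)$. For small $r$, the coordinates of $Suz$ therefore lie in $[-S,S]$. Since $K$ is a power of two, Proposition 2.1(i) shows that $\widehat U$ and $\widehat V$ are floating-point.

With $v=Su\,|\zeta(\theta)|^{-1}\mathcal G(\theta)(z-z_0)$, we have

$$
\phi\widehat U=U+X_v,\qquad \phi\widehat V=V+Y_v,\qquad \|v\|=O(r),\qquad \|\mathcal Bv\|=O(u^2/r).\tag{4.6}
$$

Let $\Lambda$ be the real diagonal matrix with $\Lambda_{jj}=-K\tilde\sigma_j\,{\rm Re}(f_{jj}+f'_{jj})$. The phase $\phi$ cancels in all three residuals, so $(\widehat U,\Sigma+\Lambda\epsilon,\widehat V)$ has the same residuals as $(U+X_v,\Sigma+\Lambda\epsilon,V+Y_v)$.

The standard parts of these residuals are $O(r)$. Since $Kr=O(1)$, we have $\Lambda=O(1)$ and $X_v,Y_v\preceq(O(r),O(1))$. Every term containing at least two of $X_v,Y_v,\Lambda\epsilon$ thus has infinitesimal part $O(r)$. It remains to bound the linear terms.

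For the orthogonality residuals, the infinitesimal parts of ${\rm sym}(U^*X_v)$ and ${\rm sym}(V^*Y_v)$ are $K$ times the first two components of (4.3).

For the product, the identities $\Sigma V^*=U^*\widetilde A$ and $U\Sigma=\widetilde AV$ give

$$
(\Sigma V^*)_{\rm i}=U_{\rm s}^*A_{\rm i}-P\Sigma_{\rm s}V_{\rm s}^*,\qquad (U\Sigma)_{\rm i}=A_{\rm i}V_{\rm s}+U_{\rm s}\Sigma_{\rm s}Q.
$$

The terms involving $P$ and $Q$ cancel against those in (4.2), leaving

$$
(X_v\Sigma V^*)_{\rm i}=KF\Sigma_{\rm s}V_{\rm s}^*+EU_{\rm s}^*A_{\rm i},\qquad
(U\Sigma Y_v^*)_{\rm i}=KU_{\rm s}\Sigma_{\rm s}F'^*+A_{\rm i}V_{\rm s}E'^*.
$$

Up to $O(r)$, the infinitesimal part of the product residual is therefore

$$
\Xi=K(F\Sigma_{\rm s}V_{\rm s}^*+U_{\rm s}\Sigma_{\rm s}F'^*)+U_{\rm s}\Lambda V_{\rm s}^*.
$$

The off-diagonal entries of $U_{\rm s}^*\Xi V_{\rm s}$ are $K(\tilde\sigma_kf_{jk}+\tilde\sigma_j\bar f'_{kj})$, and its diagonal entries are $\imath K\tilde\sigma_j\,{\rm Im}(f_{jj}-f'_{jj})$. Moreover, $U_\perp^*\Xi V_{\rm s}=KU_\perp^*F\Sigma_{\rm s}$. By (4.3), $\|\Xi\|=O(K\|\mathcal Bv\|)$.

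Finally, round $\Sigma_{\rm i}+\Lambda=O(1)$ to $\mathbb F$. This adds $O(u)$ to the infinitesimal residual. We obtain a floating-point triple with residual

$$
\big(O(r),\ O(r+Ku^2/r)\big).
$$

Choose $r$ to be a power of two comparable to a sufficiently small constant multiple of $\alpha$. As $K=O(1/(g+r))$, the theorem follows. ∎

Taking $\alpha=u^{2/3}$ and comparing with Corollary 3.4(ii) gives the optimal exponent.

**Corollary 4.4.** *Let $\vartheta(m,n)$ be the supremum of the exponents $\vartheta$ such that, uniformly as $u\to0$, all normalized matrices in $\mathbb{DC}^{m\times n}$ have complex floating-point triples with residual $(O(u^\vartheta),O(u^\vartheta))$. Then*

$$
\vartheta(m,n)\ge\frac23\quad(m\ge n\ge1),\qquad
\vartheta(m,n)\le\frac{2n}{3n-1}\quad(n\ge2,\ m\ge400n^6).
$$

*In particular, $\inf_{m\ge n}\vartheta(m,n)=2/3$.*

## 5. Backward Error and the Dual Moore–Penrose Generalized Inverse

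Because $U_{\rm i}$ can be large, notions of near-unitarity that agree for ordinary matrices can differ for dual matrices. We show that the exponent $2/3$ also holds for a second natural notion.

**Definition 5.1.** A triple $(\widehat U,\widehat\Sigma,\widehat V)$ has *backward error* $(\alpha,\beta)$ for $A$ if there are dual matrices $U,V$ with $U^*U=V^*V=I$ and $\Delta_0,\Delta_1,\Delta_2\preceq(\alpha,\beta)$ such that

$$
U\widehat\Sigma V^*=A+\Delta_0,\qquad \widehat U=(I+\Delta_1)U,\qquad \widehat V=(I+\Delta_2)V.
$$

By [14, Section 5], the dual Moore–Penrose generalized inverse of $A+\Delta_0$ is $V\widehat\Sigma^{-1}U^*$. Consequently,

$$
\widehat V\widehat\Sigma^{-1}\widehat U^*=(I+\Delta_2)(A+\Delta_0)^\dagger(I+\Delta_1)^*.
$$

Such a triple thus represents the generalized inverse of a nearby matrix up to small multiplicative errors. The same applies to each truncated sum of its CDSVD.

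**Theorem 5.2.** *Theorem 4.1 holds with backward error in place of residual. So does Theorem 3.1, under the additional assumption $\alpha\le\beta$. Hence Corollary 4.4 also holds for backward errors.*

*Proof.* For the upper bound, repeat the construction of Section 4 with $\mathcal Bv=(F,F')$. This map satisfies (4.4) with $\omega=1$, so (4.6) holds. Since $U_{\rm s}^*U=I+P\epsilon$ and $V_{\rm s}^*V=I+Q\epsilon$,

$$
\widehat U=(I+\Delta_1)\bar\phi U,\qquad \widehat V=(I+\Delta_2)\bar\phi V,
$$

where $\Delta_1=(E+KF\epsilon)U_{\rm s}^*$ and $\Delta_2=(E'+KF'\epsilon)V_{\rm s}^*$. By (4.6), both are $\preceq(O(r),O(Ku^2/r))$. Obtain $\widehat\Sigma$ by rounding $\Sigma_{\rm i}$. Then

$$
(\bar\phi U)\widehat\Sigma(\bar\phi V)^*-A\preceq(O(r),O(u)),
$$

and the same choice of $r$ completes the argument.

For the lower bound, we may assume $\alpha\le\beta\le1$. Construct $A$ as in Theorem 3.1 with $3\alpha,3g$ in place of $\alpha,g$. Given the matrices in Definition 5.1, put $M=\widehat\Sigma V^*$. The triple $(U,\widehat\Sigma,V)$ has residual $(3\alpha,5\beta)$, and

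$$
\widehat UM-A=\Delta_0+\Delta_1(A+\Delta_0)\preceq(3\alpha,5\beta).
$$

If $5\beta>\mu$, the bound is immediate. Otherwise, apply Lemma 3.2 to $(U,\widehat\Sigma,V)$ and Lemma 3.3 to $\widehat U$. As before, this gives (3.1) with a smaller constant. ∎

## 6. Conclusions

For sufficiently tall matrices with at least two columns, storing the factors already rules out a backward stable CDSVD. If the standard residual is kept at $O(u)$, the correctly rounded formulas of Wei, Ding, and Wei have the optimal worst-case infinitesimal residual, of order $u/g$ for $Cu\le g\le c$. If some accuracy in the standard part is given up, their free parameter $\Omega$ allows both residuals to be $O(u^{2/3})$. No larger exponent holds for all sizes.

Three questions remain open. We have not determined $\vartheta(m,n)$ for a fixed size, and our lower bound does not cover square matrices. The lower bound holds for real factors, but the upper bound uses complex phases. Finally, the upper bound involves a lattice of dimension $4n(m+n)$ and constants that we have not estimated. We do not know whether the exponent $2/3$ can be reached with both running time and error constant polynomial in the size.
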